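# Beyond Constant Factors: Cotype Determines When Predictive Distributions Shrink Confidence Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-informed prediction-powered inference (DiPPI) uses predictive distributions to lower the asymptotic variance of an estimator. We ask when they can lower the order of the error. For a vector mean of effective dimension $k$, the Gaussian benchmark for the squared radius of a confidence ball is $k/n$ in standardized units. Given known second-moment bounds, we construct a ball that is valid in finite samples whether or not the predictions are correct. In every norm of cotype $q$, the labeled sample contributes at most order $\kappa+k^{q/(q+2)}/n$ to its squared radius, up to logarithmic factors when $q>2$. Here $\kappa$ is the Kullback–Leibler calibration error of the predictive distributions. The exponent is optimal over norms of cotype $q$. In the worst case, no continuous summary of the predictive distribution with at most $k/400$ coordinates improves on the order $k/n$. Conversely, every Banach space without finite cotype has targets of arbitrarily large effective dimension for which perfectly calibrated predictions gain only a constant factor. The main step is a bound for Gaussian signal detection in general norms.

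## 1 Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023a) combines $n$ labeled observations with predictions on $N$ unlabeled ones, and remains valid when the predictions are wrong. Zhang, Zhang and He (2026) observed that many prediction systems, including large language models (LLMs), return a distribution $Q$ over responses. Their method, DiPPI, regresses the estimating function on the covariates and a summary $\Phi(Q)$. Its asymptotic covariance can be smaller than that of methods based on point predictions.

That theory treats $Q$ as an additional covariate. Its oracle covariance is unchanged if $Q$ is replaced by any one-to-one recoding. It therefore assigns no value to $Q$ being approximately correct as a distribution, and it does not say whether predictive distributions can improve the dependence of the error on dimension.

For example, suppose an LLM predicts the distribution of answers to a survey question in each of several thousand demographic groups. We want a confidence set for the whole table. Correcting every entry requires labels from every group. If the predictions are good, we could instead report the predicted table and use the labels only to certify its error. The cost of this certificate depends on how error is measured. Total variation, transport distance, a matrix norm and the largest entrywise error are all natural choices.

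We show that one classical property of the norm, its *cotype*, decides whether certification is uniformly cheaper than correction. Our targets are means in $\mathbb R^d$, for any $d$ and any norm, and we assume a known bound $\Gamma$ on the second moment of the prediction residual. Let $\sigma^2$ be the largest one-dimensional variance and $k$ the effective dimension associated with $\Gamma$. The Gaussian benchmark for the squared radius is then $\sigma^2k/n$.

- In every norm of cotype $q$, we construct a finite-sample valid ball whose squared radius is, with high probability, at most of order
$$
\sigma^2\left\{\kappa+\frac{k^{q/(q+2)}}{n}\right\}+\{\text{sampling error of the unlabeled mean}\}^2,
\tag{1}
$$
up to logarithmic factors in $k$ when $q>2$ (Theorem 2 and Corollary 3). Here $\kappa$ is the calibration error in log loss. The constants depend only on the cotype and the confidence level.
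- For every norm there is a target on which all continuous summaries $\Phi(Q)$ of dimension at most $k/400$ leave the squared radius at order $\sigma^2k/n$, even when $Q$ is exactly correct (Theorem 5).
- The exponent in (1) is attained in Schatten norms. A Banach space admits a gain that grows with $k$, uniformly over targets, if and only if it has finite cotype (Theorem 6).

The gain in (1) requires $\kappa\ll k/n$ and a large unlabeled sample. Our results concern statistical limits: the constants are not optimized, and we do not claim that the general construction is computationally efficient.

### 1.1 Related Work

Power tuning (Angelopoulos et al., 2023b), recalibration (Ji et al., 2025) and DiPPI reduce the covariance of a bias-corrected estimator. Wang and Li (2026) compare probability vectors with hard labels in regression, and Zhang and Li (2026) study distribution-valued outcomes. Kania et al. (2026) study Euclidean testing with black-box predictions in the Gaussian sequence model.

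The closest work is on honest confidence sets. Li (1989) showed that an honest Euclidean ball can have squared radius $\sqrt d/n$ at favorable parameters. Baraud (2004) and Robins and van der Vaart (2006) developed the connection with testing, and we take from this literature the idea of certifying a preliminary estimate. Carpentier (2013) treats $L_p$ balls, while Low (1997) shows that such adaptation fails for pointwise inference.

The underlying detection rates are known for particular norms, including $\ell_p$ (Ingster and Suslina, 2003) and total variation (Acharya et al., 2015; Valiant and Valiant, 2017). Jia and Polyanskiy (2025) limit how much easier testing can be than estimation under Euclidean loss. Bun et al. (2026) relate identity testing against a function class to verification. We know of no earlier result that identifies the norms in which testing is uniformly easier than estimation, or that bounds the detection radius through cotype.

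Our proof borrows three ideas. The construction of auxiliary noise is inspired by the renorming argument of Pisier (1975). The polynomial argument in Lemma 8 is Pisier's (1980) method for bounding the Rademacher projection. Lemma 9 is a form of the Fock space isometry for Poisson processes (Last and Penrose, 2011). We prove the versions needed here.

## 2 Certifying Predictive Distributions

We observe $n$ independent copies of $(X,Y,Q)$ and, independently, $N$ copies of $(X,Q)$ from the same population. Here $Q$ is a probability distribution on the response space, and we take $N$ even. For a known function $u$ with values in $\mathbb R^d$, the target is
$$
\theta^\star=\mathbb E\{u(X,Y)\}.
$$
Error is measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. Define the imputed value, the residual and the bias by
$$
s(X,Q)=\int u(X,y)\,Q(dy),\qquad R=u(X,Y)-s(X,Q),\qquad \Delta=\mathbb E(R).
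$$
Thus $\theta^\star=\mathbb E(s)+\Delta$. We call $Q$ *calibrated* if it is the conditional law of $Y$ given $(X,Q)$. In that case $\Delta=0$. Coverage will not require calibration.

**Remark 1.** For a parameter defined by $\mathbb E(U_\theta)=0$, apply our procedure to $u=U_\theta$ and retain $\theta$ when the resulting ball contains zero. Coverage then requires the assumptions only at the true parameter. In linear, logistic and multinomial regression, $R$ does not depend on $\theta$.

### 2.1 Effective dimension and cotype

**Assumption 1.** There are a known positive definite matrix $\Gamma$ and a known $\tau<\infty$ such that $\mathbb E(RR^\top)\preceq\Gamma$ and $\operatorname{Var}(f^\top s)\le\tau^2$ whenever $\|f\|_*\le1$.

For a finite response space, this assumption need not restrict the labels. Any positive definite upper bound on
$$
\mathbb E\sum_y\{u(X,y)-s(X,Q)\}\{u(X,y)-s(X,Q)\}^\top
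$$
serves as $\Gamma$ for every conditional law of $Y$. This matrix depends only on the law of $(X,Q)$.

For $G\sim N(0,\Gamma)$, set
$$
\sigma^2=\sup_{\|f\|_*\le1}f^\top\Gamma f,\qquad k=\frac{\mathbb E\|G\|^2}{\sigma^2}.
$$
The effective dimension $k$ lies in $[1,d]$. For the Euclidean norm it is $\operatorname{tr}(\Gamma)/\|\Gamma\|_{\rm op}$.

The oracle DiPPI covariance is at least $\mathbb E\operatorname{Cov}(u\mid X,Q)$. When $\Gamma$ is within a constant factor of that matrix, a ball based on the normal limit of DiPPI has squared radius at least of order $\sigma^2k/n$.

**Assumption 2.** The norm has cotype $q\in[2,\infty)$ with constant $C_q\ge1$. That is, for all finite families of vectors $x_i$ and independent uniform signs $\varepsilon_i$,
$$
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.
$$

The quantity that replaces $k$ in our bounds is
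$$
k_\star=\big(144\,C_q^2\,\ell^2\,k\big)^{q/(q+2)},\qquad
\ell=\Big\lceil16+4\log_2C_q+\frac{q-2}{q+2}\log_2k\Big\rceil .
\tag{2}
$$
For $q=2$, it is a constant multiple of $\sqrt k$, with the constant depending only on $C_2$.

Let $\xi\sim N(0,I_d)$ and define the standardized norm $\|x\|_\circ=\|\Gamma^{1/2}x\|/\sigma$. It has the same cotype constant, and it satisfies $\|x\|_\circ\le|x|$ and $\mathbb E\|\xi\|_\circ^2=k$. Our first result provides a substitute for the chi-squared statistic in this norm.

**Theorem 1.** *Under Assumption 2, there is an even convex function $F$, with $0\le F(x)\le|x|^2/2$, such that*
$$
\Psi(x)=\mathbb EF(x+\xi)-\mathbb EF(\xi)
$$
*has the following properties for every $x\in\mathbb R^d$:*

*(a) $0\le\Psi(x)\le|x|^2/2$;*

*(b) $\Psi(x)\ge k_\star/16$ whenever $\|x\|_\circ^2\ge k_\star$;*

*(c) $\operatorname{Var}\{F(x+\xi)\}\le2\Psi(x)+k_\star^2/4$.*

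The norm itself can be a poor test statistic, because it may be nearly flat in the direction of the signal. We remove the flat directions by adding noise. At each step we find the vector of a prescribed norm that raises the expected statistic least, and add it with a random sign. Cotype forces the sum of these vectors to grow. At some step, therefore, even the least visible signal raises the expectation substantially. Smoothing the norm beforehand reduces the variance enough to give the optimal exponent.

### 2.2 Construction of the confidence ball

The residual average need not be close to Gaussian when $d$ is large. We avoid a normal approximation by estimating $\Psi$ without bias. Write $\partial_v$ for the directional derivative along $v$. The function $\Psi$ is infinitely differentiable because it is a Gaussian convolution.

---

**Algorithm 1: Confidence ball with a certified bias**

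**Step 1:** Let $A$ and $B$ be the averages of $s(X,Q)$ over the two halves of the unlabeled sample. Set $e_N=\|A-B\|+2\tau/\sqrt{\alpha N}$.

**Step 2:** Draw $\nu\sim\operatorname{Poisson}(n/2)$ independently of the data. If $\nu>n$, set $\widehat b=\sigma$ and go to Step 5.

**Step 3:** For $j=0,1,\ldots$, let $t_j=40\cdot2^j/\sqrt\alpha$ and compute
$$
V_{ij}=\frac{\sqrt{2/n}}{t_j}\,\Gamma^{-1/2}R_i,\qquad
T_j=\Big[\prod_{i=1}^{\nu}(1+\partial_{V_{ij}})\Psi\Big](0).
$$

**Step 4:** Let $J$ be the smallest index such that $T_j\le k_\star/32$ for all $j\ge J$. Set $\widehat b=t_J\,\sigma\sqrt{2k_\star/n}$.

**Step 5:** Return $\mathcal C=\{\theta:\|\theta-A\|\le\widehat b+e_N\}$.

---

For fixed data, $T_j$ is a polynomial in $1/t_j$ with zero constant term, so $J$ is finite. If $\Psi(x)$ were $|x|^2/2$, Step 3 would give the familiar statistic $\sum_{i<i'}V_{ij}^\top V_{i'j}$.

### 2.3 Theoretical guarantees

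**Theorem 2.** *Suppose Assumptions 1–2 hold, and let $\alpha\in(0,1)$. For every $n$ and $d$ and every even $N\ge2$,*
$$
\Pr(\theta^\star\in\mathcal C)\ge1-\alpha.
$$
*Moreover, writing $\delta^2=\Delta^\top\Gamma^{-1}\Delta$, with probability at least $1-\alpha-e^{-n/6}$,*
$$
\widehat b\le\sigma\max\left\{12\,\delta,\ 57\sqrt{\frac{k_\star}{\alpha n}}\right\}.
\tag{3}
$$

The theorem uses only second moments. The term $e_N$ does not involve the labels. If $\operatorname{Cov}(s)\preceq\Gamma$, one may take $\tau=\sigma$, and $e_N$ is then at most of order $\sigma\sqrt{k/N}$ as $N\to\infty$.

For a predictive distribution, a single number controls the bias in all directions. Define
$$
\kappa=\mathbb E\,\mathrm{KL}\big(P_{Y\mid X,Q}\,\big\|\,Q\big),
$$
the log loss that ideal recalibration given $(X,Q)$ would remove.

**Corollary 3.** *Under the conditions of Theorem 2, suppose that $\mathbb E(RR^\top)\preceq\Gamma$ also holds when $Y$ is replaced by a draw from $Q$. Then $\delta^2\le4\kappa$. Hence, with probability at least $1-\alpha-e^{-n/6}$,*
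$$
\widehat b\le\sigma\max\left\{24\sqrt\kappa,\ 57\sqrt{\frac{k_\star}{\alpha n}}\right\}.
$$

This is the bound announced in (1). The predictions may first be recalibrated on a separate labeled fold, provided that the assumptions hold conditionally on that fold. To guard against poor predictions, one can compute $\mathcal C$ and any other valid ball, each at level $\alpha/2$, and report the smaller.

Theorem 1 also gives a result for Gaussian signal detection that does not involve predictions.

**Corollary 4.** *Let $Z\sim N(\theta,\Gamma)$ and suppose Assumption 2 holds. There is a test of $\theta=0$ against $\|\theta\|\ge40\,\sigma\sqrt{k_\star/\alpha}$ whose two error probabilities are at most $\alpha$.*

### 2.4 Point predictions and low-dimensional summaries

Our lower bounds use the following *Gaussian family*. The covariate is constant and $Y\in(0,1)$. Choose a Borel function $u$ such that $u(Y)\sim N(0,\Gamma/2)$ when $Y$ is uniform. Let $P_\theta$ have density
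$$
\exp\{2\theta^\top\Gamma^{-1}u(y)-\theta^\top\Gamma^{-1}\theta\},\qquad y\in(0,1).
$$
Under $P_\theta$, we have $u(Y)\sim N(\theta,\Gamma/2)$. If $Y\sim P_\theta$ and $Q=P_\theta$, then Assumption 1 holds with $\tau=0$, and $\delta=e_N=0$. Algorithm 1 therefore has squared radius at most of order $\sigma^2k_\star/n$ for every $\theta$.

**Theorem 5.** *Fix any norm and any $\Gamma\succ0$. Let $\Phi$ be a summary with values in $\mathbb R^m$ such that $\theta\mapsto\Phi(P_\theta)$ is continuous and $1\le m\le k/400$. For every estimator $\widehat\theta$ based on $n$ labels and $\Phi(Q)$, there is a $\theta$ such that, when $Y\sim Q=P_\theta$,*
$$
\Pr\left\{\|\widehat\theta-\theta\|\ge\frac{\sigma}{12}\sqrt{\frac kn}\right\}\ge0.8.
$$
*Consequently, any ball based on these data with coverage $1-\alpha$ over this family has at least this radius with probability at least $0.8-\alpha$, for some $\theta$.*

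The predictive mean, standard deviation and quantiles are all continuous on this family. Thus, when $k$ is large, the summaries suggested for DiPPI lose the entire improvement in order on this family, however they are processed. The theorem concerns deterministic summaries and does not apply to random draws from $Q$.

### 2.5 Necessity of finite cotype

Let $E$ be an infinite-dimensional Banach space. It has *finite cotype* if Assumption 2 holds on all of $E$ for some $q<\infty$. Fix $\alpha\in(0,0.1]$.

A *problem in $E$* consists of a function $u$ with values in a finite-dimensional subspace of $E$, a matrix $\Gamma$, a calibrated law satisfying $\mathbb E(RR^\top)\preceq\Gamma$, and a sample size $n\ge6$. To isolate the cost of labels, we treat the law of $(X,Q)$ as known. A ball is *valid* if it has coverage at least $1-\alpha$ under every law with this marginal that satisfies the bound $\Gamma$.

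Let $\rho^\star$ be the infimum of all $\rho$ for which some valid ball has radius at most $\rho$ with probability at least $1/2$ under the calibrated law. Define
$$
\gamma_E(t)=\sup\left\{\frac{(\rho^\star)^2}{\sigma^2k/n}:\ \text{problems in }E\text{ with }k\ge t\right\},\qquad t\ge1 .
$$
This is the worst-case ratio of the best squared radius to the Gaussian benchmark.

**Theorem 6.**

*(a) If $E$ has cotype $q$, then $\gamma_E(t)\le C\,t^{-2/(q+2)}\log^2(2t)$, where $C$ depends only on $q$, $C_q$ and $\alpha$. For $q=2$, the logarithm can be omitted.*

*(b) For every $q\in[2,\infty)$, the Schatten class $S_q$, which has cotype $q$, satisfies $\gamma_{S_q}(t)\ge c\,t^{-2/(q+2)}$.*

*(c) If $E$ does not have finite cotype, then $\gamma_E(t)\ge c$ for all $t$.*

*Here $c>0$ is an absolute constant. In particular, $\gamma_E(t)\to0$ if and only if $E$ has finite cotype, and in that case the convergence is polynomial.*

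The dependence on the calibration error in (1) is also necessary.

**Proposition 7.** *Consider the Gaussian family with the Euclidean norm, $\Gamma=2I_d$, $d\ge300$ and $Q=P_0$. Let $0<\kappa_0\le1$ and $\alpha\le0.1$. For every valid ball, there is a law satisfying the bound $\Gamma$, with $\kappa\le\kappa_0$, under which its squared radius is at least $0.1\min\{\kappa_0,d/n\}$ with probability at least $0.7$.*

## 3 Examples

**Multinomial regression.** Let $e_Y$ be the indicator vector of the response and $\pi_Q$ the vector of predicted class probabilities. The score residual is $R=X\otimes(e_Y-\pi_Q)$. Since $|e_Y-\pi_Q|^2\le2$, the matrix $\Gamma=2\,\mathbb E(XX^\top)\otimes I$ is a bound for every label distribution. Suppose that it is known and nonsingular. In the norm $|\Gamma^{-1/2}x|$, we have $\sigma=1$ and $k=d$. The labeled contribution to the squared radius is then of order $\kappa+\sqrt d/n$, which recovers Li's rate when $\kappa=0$.

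**Distribution-valued targets.** The space $\ell_1$ has cotype 2 with constant $\sqrt2$. Theorem 2 therefore applies to tables of probabilities in total variation, for any $\Gamma$. On an arbitrary metric space with $K$ points, the Wasserstein-1 norm embeds linearly in $\ell_1$ with distortion $O(\log K)$ (Charikar, 2002; Fakcharoenphol et al., 2004). Hence $C_2=O(\log K)$ for every ground metric, including semantic distances between LLM responses.

**Matrix targets.** The Schatten class $S_p$ has cotype $\max(p,2)$ for $1\le p<\infty$ (Tomczak-Jaegermann, 1974). This covers second-moment matrices of a vector response, whose imputation uses the predictive covariance as well as the predictive mean. The operator norm does not have finite cotype uniformly in the dimension.

The table gives the guaranteed reduction from $\sigma^2k/n$ for calibrated predictions.

| Norm | Order of the guaranteed reduction |
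|---|---|
| Euclidean, total variation, nuclear | $\sqrt k$ |
| Wasserstein-1 on $K$ points | $\sqrt k/(\log K\log\log K)$ |
| Schatten $q$, $2<q<\infty$ | $k^{2/(q+2)}$, up to logarithms |
| Maximum norm, operator norm | Only a constant in the worst case |

## 4 Discussion

A predictive distribution can reduce the variance of a residual, which is the effect measured by DiPPI. It can also make the bias small enough that certifying it is cheaper than correcting it. Under known second-moment bounds, this second effect gives a uniform polynomial gain exactly in norms of finite cotype.

Our exponent is sharp over the class of cotype-$q$ spaces, but individual spaces and covariances can do better. We do not know whether the logarithm for $q>2$ is necessary. Efficient computation for general norms, and adaptation to an unknown $\Gamma$ when $d\gg n$, also remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

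In this subsection, $\|\cdot\|$ denotes the standardized norm, so $\|x\|\le|x|$. Set
$$
M=\sqrt k,\qquad \rho=\sqrt{k_\star},\qquad L=\lceil k_\star\rceil\le2k_\star,\qquad \eta=\frac{16M}{L\rho^2}.
$$
Then $\mathbb E\|\xi\|\le M$. The choices in (2) give
$$
L^{1/q}\rho\ge12C_q\ell M,\qquad 2^{-\ell-2}\sqrt L\,\rho\le M.
\tag{4}
$$
The first inequality follows from $L^{1/q}\rho\ge\rho^{(q+2)/q}=12C_q\ell M$. For the second, put $\omega=k^{(q-2)/(2q+4)}$. Then
$$
\sqrt L\,\rho\le\sqrt2\,k_\star\le204\,C_q^2\ell^2\omega M.
$$
By (2), $2^{\ell/2}\ge256\,C_q^2\omega$. Also $2^{\ell/2}\ge\ell^2$ because $\ell\ge16$. Multiplying these two bounds proves the second inequality in (4).

Define the Moreau envelope
$$
\phi(y)=\min_{z}\Big\{\|y-z\|+\frac\eta2|z|^2\Big\}.
$$
It is even and convex, with $0\le\phi(y)\le\|y\|$. It is 1-Lipschitz for $\|\cdot\|$, and its gradient is $\eta$-Lipschitz for $|\cdot|$. The following lemma shows that it retains enough of the cotype of the norm.

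**Lemma 8.** *If $\|x_1\|=\cdots=\|x_L\|=\rho$, then $\mathbb E\,\phi\big(\sum_{i=1}^L\varepsilon_ix_i\big)\ge2M$.*

*Proof.* Suppose otherwise. Let $z(\varepsilon)$ attain the minimum that defines $\phi(\sum_i\varepsilon_ix_i)$, and put $f(\varepsilon)=\sum_i\varepsilon_ix_i-z(\varepsilon)$. Then
$$
\mathbb E\|f\|<2M,\qquad \mathbb E|z|^2<\frac{4M}{\eta}=\frac{L\rho^2}{4}.
\tag{5}
$$
Let $f^{(j)}$ and $z^{(j)}$ be the degree-$j$ parts of the Walsh expansions of $f$ and $z$. We derive contradictory bounds on $\mathbb E\|f^{(1)}\|$.

For the lower bound, let $z_i=\mathbb E(\varepsilon_iz)$, so that $f^{(1)}=\sum_i\varepsilon_i(x_i-z_i)$. Bessel's inequality, Cauchy–Schwarz and (5) give $\sum_i|z_i|\le L\rho/2$. Hence $\sum_i\|x_i-z_i\|\ge L\rho/2$. By cotype, Hölder's inequality and (4),
$$
\mathbb E\|f^{(1)}\|\ge\frac1{C_q}\Big(\sum_i\|x_i-z_i\|^q\Big)^{1/q}\ge\frac{L^{1/q}\rho}{2C_q}\ge6\ell M.
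\tag{6}
$$

For the upper bound, fix $|t|\le1/2$. Let $\zeta_1,\ldots,\zeta_L$ be independent signs with mean $t$. Then
$$
\sum_{j\ge0}t^jf^{(j)}(\varepsilon)=\mathbb E_\zeta f(\varepsilon_1\zeta_1,\ldots,\varepsilon_L\zeta_L),
$$
so the expected norm of the left side is at most $\mathbb E\|f\|$. For $j\ge2$, we have $f^{(j)}=-z^{(j)}$. Euclidean orthogonality, (5) and (4) give
$$
\mathbb E\Big\|\sum_{j>\ell}t^jf^{(j)}\Big\|
\le\Big(\sum_{j>\ell}t^{2j}\,\mathbb E|z^{(j)}|^2\Big)^{1/2}
\le2^{-\ell-2}\sqrt L\,\rho\le M.
$$
Thus $p(t)=\sum_{j\le\ell}t^jf^{(j)}$ satisfies $\mathbb E\|p(t)\|\le\mathbb E\|f\|+M$ on $[-1/2,1/2]$.

By Bernstein's inequality, a real polynomial $h$ of degree at most $\ell$ satisfies $|h'(0)|\le2\ell\max_{|t|\le1/2}|h(t)|$. Apply it to $p$ composed with a norming functional of $f^{(1)}$ for the norm $\mathbb E\|\cdot\|$. This gives
$$
\mathbb E\|f^{(1)}\|\le2\ell\,(\mathbb E\|f\|+M)<6\ell M,
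$$
which contradicts (6). ∎

*Proof of Theorem 1.* We first construct the auxiliary noise. Let $S_0=0$. Given $S_j=\sum_{i\le j}\varepsilon_ix_i$, choose $x_{j+1}$ to minimize
$$
x\longmapsto\mathbb E\,\phi(\xi+S_j+x)
$$
over the compact set $\{\|x\|=\rho\}$. This function is even, because $\phi$ is even and $\xi+S_j$ is symmetric. Writing $a_j=\mathbb E\phi(\xi+S_j)$, we therefore have
$$
a_{j+1}=\min_{\|x\|=\rho}\mathbb E\,\phi(\xi+S_j+x).
\tag{7}
$$
Now $a_0\le M$, while Jensen's inequality and Lemma 8 give $a_L\ge\mathbb E\phi(S_L)\ge2M$. Fix $j<L$ such that $a_{j+1}-a_j\ge M/L$, and define
$$
F(y)=\eta^{-1}\{\mathbb E\phi(y+S_j)-\mathbb E\phi(S_j)\}.
$$

Both $F$ and $\Psi$ are even and convex, vanish at zero, and have 1-Lipschitz gradients. Both therefore lie between $0$ and $|\cdot|^2/2$, which proves (a).

If $\|x\|=\rho$, then (7) gives
$$
\Psi(x)\ge\frac{M}{L\eta}=\frac{k_\star}{16}.
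$$
Convexity gives $\Psi(tx)\ge t\Psi(x)$ for $t\ge1$, which proves (b).

For (c), the bound $F(y)\le\|y\|/\eta$ gives $\mathbb EF(\xi)\le M/\eta=L\rho^2/16\le k_\star^2/8$. Smoothness gives
$$
0\le F\{y-\nabla F(y)\}\le F(y)-\tfrac12|\nabla F(y)|^2.
$$
By the Gaussian Poincaré inequality,
$$
\operatorname{Var}\{F(x+\xi)\}\le\mathbb E|\nabla F(x+\xi)|^2\le2\,\mathbb EF(x+\xi)\le2\Psi(x)+k_\star^2/4.
$$
This proves (c). ∎

### A.2 Proof of Theorem 2

The next lemma transfers the mean and the variance bound of a Gaussian statistic to observations with only two moments.

**Lemma 9.** *Let $V_1,V_2,\ldots$ be independent copies of $V$, and let $\nu\sim\operatorname{Poisson}(\lambda)$ be independent of them. Put $x=\lambda\mathbb EV$, and suppose $W=\lambda\mathbb E(VV^\top)\preceq\beta I$ with $\beta\le1$. For a measurable function $H$ of polynomial growth, define*
$$
\overline H(y)=\mathbb EH(y+\xi),\qquad T(H)=\Big[\prod_{i=1}^\nu(1+\partial_{V_i})\overline H\Big](0).
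$$
*Then $\mathbb ET(H)=\overline H(x)$ and $\operatorname{Var}\{T(H)\}\le\beta\operatorname{Var}\{H(x+\xi)\}$.*

*Proof.* First let $H$ be a polynomial. Then $\overline H$ is a polynomial, and $T(H)$ is affine in each $V_i$ with bounded total degree. Hence $T(H)$ is square integrable.

On polynomials of bounded degree, directional derivatives are commuting nilpotent operators. The Poisson generating function gives
$$
\mathbb E\prod_{i=1}^\nu(1+\partial_{V_i})=\mathbb E(1+\partial_{\mathbb EV})^\nu=\exp(\partial_x).
$$
This operator is translation by $x$, so $\mathbb ET(H)=\overline H(x)$.

To obtain $T(H)^2$, apply $\prod_i(1+\partial^y_{V_i})(1+\partial^{y'}_{V_i})$ to $\overline H(y)\overline H(y')$ and evaluate at $y=y'=0$. The expectation of this operator is
$$
\exp\big(\partial^y_x+\partial^{y'}_x+\nabla_y^\top W\nabla_{y'}\big).
$$
Expanding in the last term gives
$$
\mathbb ET(H)^2=\sum_{m\ge0}\frac1{m!}\big\langle\nabla^m\overline H(x),\,W^{\otimes m}\nabla^m\overline H(x)\big\rangle .
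$$
The term $m=0$ is the squared mean. For $m\ge1$, we have $W^{\otimes m}\preceq\beta I$. Parseval's identity for the Hermite expansion reads
$$
\operatorname{Var}\{H(x+\xi)\}=\sum_{m\ge1}\frac{|\nabla^m\overline H(x)|^2}{m!}.
$$
This proves the lemma for polynomials. It also shows that $\mathbb ET(H)^2\le\mathbb EH(x+\xi)^2$.

For general $H$, take polynomials $H_j\to H$ in $L^2\{N(x,I)\}$. By linearity and the last inequality, $T(H_j)$ is Cauchy in $L^2$. With $\varphi$ the standard normal density,
$$
\nabla^m\overline H(0)=(-1)^m\int H(y)\,\nabla^m\varphi(y)\,dy.
$$
The ratio $\nabla^m\varphi(y)/\varphi(y-x)$ belongs to $L^2\{N(x,I)\}$, so every derivative of $\overline H_j$ at zero converges to that of $\overline H$. Since $\nu$ is finite, $T(H_j)\to T(H)$ almost surely, and hence in $L^2$. Both conclusions pass to the limit. ∎

*Proof of Theorem 2.* For the analysis, extend the labeled sample to an infinite independent sequence. Then $T_j$ is defined even when $\nu>n$. Set
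$$
b_j=t_j\sigma\sqrt{2k_\star/n},\qquad x_j=\frac{\sqrt{n/2}}{t_j}\,\Gamma^{-1/2}\Delta,\qquad m_j=\Psi(x_j).
$$
These satisfy
$$
\|x_j\|_\circ^2=k_\star\frac{\|\Delta\|^2}{b_j^2},\qquad |x_j|^2=k_\star\frac{\sigma^2\delta^2}{b_j^2}.
$$
Apply Lemma 9 with $H=F-\mathbb EF(\xi)$, $\lambda=n/2$ and $\beta=t_j^{-2}$. By Theorem 1(c),
$$
\mathbb ET_j=m_j,\qquad\operatorname{Var}(T_j)\le t_j^{-2}\,(2m_j+k_\star^2/4).
\tag{8}
$$

We record two consequences of Chebyshev's inequality, using $k_\star\ge192$. If $\|\Delta\|\ge b_j$, then $m_j\ge k_\star/16$ by Theorem 1(b), so
$$
\Pr(T_j\le k_\star/32)\le\frac{4\operatorname{Var}(T_j)}{m_j^2}\le\frac{257}{t_j^2}.
\tag{9}
$$
If $b_j\ge\sqrt{32}\,\sigma\delta$, then $m_j\le k_\star/64$ by Theorem 1(a), so
$$
\Pr(T_j>k_\star/32)\le\frac{\operatorname{Var}(T_j)}{(k_\star/64)^2}\le\frac{1025}{t_j^2}.
\tag{10}
$$

*Coverage.* Assumption 1 implies $\|\Delta\|\le\sigma$, so $\widehat b\ge\|\Delta\|$ whenever $\nu>n$. If $\|\Delta\|<b_0$, the same inequality holds when $\nu\le n$. Otherwise, choose $j$ with $b_j\le\|\Delta\|<b_{j+1}$. The event $\widehat b<\|\Delta\|$ forces $J\le j$, and hence $T_j\le k_\star/32$. By (9), it has probability at most $257/t_0^2\le\alpha/2$.

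Next, condition on $A$ and choose $f$ with $\|f\|_*\le1$ and $f^\top(A-\mathbb Es)=\|A-\mathbb Es\|$. Then
$$
\|A-\mathbb Es\|\le\|A-B\|+f^\top(B-\mathbb Es).
$$
The last term has conditional mean zero and variance at most $2\tau^2/N$. It exceeds $2\tau/\sqrt{\alpha N}$ with probability at most $\alpha/2$. Since $\theta^\star=\mathbb Es+\Delta$, a union bound proves coverage.

*Radius.* Let $j_\star$ be the smallest $j\ge0$ with $b_j\ge\sqrt{32}\,\sigma\delta$. By (10),
$$
\Pr(T_j>k_\star/32\text{ for some }j\ge j_\star)\le\frac43\cdot\frac{1025}{t_0^2}\le\alpha.
$$
The Chernoff bound gives $\Pr(\nu>n)\le e^{-n/2}(e/2)^n\le e^{-n/6}$. Outside these two events,
$$
\widehat b\le b_{j_\star}\le\max\{b_0,\ 2\sqrt{32}\,\sigma\delta\},
$$
which implies (3). ∎

### A.3 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Given $(X,Q)$, let $p$ and $p'$ be densities of $P_{Y\mid X,Q}$ and $Q$ with respect to their sum. Put $R_y=u(X,y)-s(X,Q)$, so that $\int R_y\,p'=0$. For every vector $f$, Cauchy–Schwarz gives
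$$
(f^\top\Delta)^2=\Big\{\mathbb E\int f^\top R_y\,(p-p')\Big\}^2
\le\mathbb E\int(\sqrt p-\sqrt{p'})^2\ \cdot\ \mathbb E\int(f^\top R_y)^2(\sqrt p+\sqrt{p'})^2 .
$$
The first factor is at most $\kappa$, because squared Hellinger distance is bounded by Kullback–Leibler divergence. The second is at most $4f^\top\Gamma f$. Taking $f=\Gamma^{-1}\Delta$ gives $\delta^2\le4\kappa$. ∎

*Proof of Corollary 4.* Let $t=40/\sqrt\alpha$, $x=\Gamma^{-1/2}\theta/t$ and
$$
T=\mathbb E\Big\{F\big(\Gamma^{-1/2}Z/t+\sqrt{1-t^{-2}}\,\xi\big)\ \Big|\ Z\Big\}-\mathbb EF(\xi),
$$
with $\xi$ independent of $Z$. Then $\mathbb ET=\Psi(x)$. By Mehler's formula, the conditional expectation multiplies the degree-$m$ Hermite component of $F(x+\cdot)$ by $t^{-m}$. Thus $T$ satisfies (8). Reject when $T>k_\star/32$. The calculations in (9) and (10) bound both error probabilities by $\alpha$. ∎

### A.4 Proof of Theorem 5

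We use the Gaussian waist theorem (Gromov, 2003; see also Klartag, 2017). It states that, for every continuous $h:\mathbb R^d\to\mathbb R^m$ with $m\le d$, some fiber $\mathcal F=h^{-1}(z)$ satisfies
$$
\Pr\{\operatorname{dist}(\xi,\mathcal F)\le t\}\ge\Pr\{|N(0,I_m)|\le t\}\quad\text{for all }t>0,
$$
where the distance is Euclidean. In particular, $\mathbb E\operatorname{dist}(\xi,\mathcal F)^2\le m$.

Reparametrize by $\mu=\sqrt{2n}\,\Gamma^{-1/2}\theta$, so that $\|\theta\|=\sigma\|\mu\|_\circ/\sqrt{2n}$. The labels have a sufficient statistic $Z\sim N(\mu,I_d)$. Apply the waist theorem to $h(\mu)=\Phi(P_\theta)$, and let $\pi(\xi)$ be a measurable nearest point of the closed set $\mathcal F$. We use the prior $\mu=\pi(\xi)$. The summary is constant under this prior, so the rescaled estimator is a possibly randomized function $\widehat\mu(Z)$.

Let $\xi'$ be an independent copy of $\xi$. Let $\mathbb P$ be the law of $(\xi,Z)$ when $Z=\pi(\xi)+\xi'$, and let $\mathbb P_0$ be its law when $Z=\xi+\xi'$. Then
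$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\tfrac12\,\mathbb E|\pi(\xi)-\xi|^2\le m/2.
$$

Consider the event $\mathcal E=\{\|\widehat\mu(Z)-\xi\|_\circ\le\sqrt k/4\}$. Under $\mathbb P_0$, we have $\xi\mid Z\sim N(Z/2,I/2)$. Anderson's inequality gives
$$
\mathbb P_0(\mathcal E)\le\Pr\{\|\xi\|_\circ\le\sqrt{k/8}\}.
$$
The standardized norm is 1-Lipschitz, so its variance is at most one and $\mathbb E\|\xi\|_\circ\ge\sqrt{k-1}$. Since $k\ge400$, this mean exceeds $\sqrt{k/8}$ by at least $\sqrt k/2$. Gaussian concentration yields $\mathbb P_0(\mathcal E)\le e^{-k/8}$. By the data-processing inequality,
$$
\mathbb P(\mathcal E)\le\frac{m/2+\log2}{k/8}\le\frac{10m}{k}.
$$

Markov's inequality gives $\Pr\{|\pi(\xi)-\xi|>\sqrt k/8\}\le64m/k$. Therefore $\|\widehat\mu-\mu\|_\circ\ge\sqrt k/8$ with probability at least $1-74m/k>0.8$. The probability is then at least $0.8$ for some fixed $\mu\in\mathcal F$. Rescaling proves the first claim, since $8\sqrt2<12$. Applying it to the center of a ball proves the second. ∎

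### A.5 Proof of Theorem 6

*Part (a).* Use the ball with center $\mathbb Es$ and radius $\widehat b$. It is valid by the proof of Theorem 2. Under the calibrated law $\delta=0$, and $1-\alpha-e^{-n/6}>1/2$. Hence
$$
\frac{(\rho^\star)^2}{\sigma^2k/n}\le\frac{57^2}{\alpha}\,\frac{k_\star}{k}\le\frac{57^2\cdot144\,C_q^2}{\alpha}\,\ell^2\,k^{-2/(q+2)}.
$$
Taking the supremum over $k\ge t$ proves the claim. For $q=2$, $\ell$ does not depend on $k$.

*A common reduction.* For (b) and (c), use the Gaussian family with $\Gamma=2I$ and $Q=P_0$. When $Y\sim P_\theta$, we have $\mathbb E(RR^\top)=I+\theta\theta^\top$. Thus the bound $\Gamma$ holds whenever $|\theta|\le1$.

Suppose a prior is supported on finitely many such $\theta$, each with $\|\theta\|\ge a$. Suppose also that independent draws $\theta,\theta'$ from it satisfy
$$
\mathbb E\exp(n\theta^\top\theta')-1\le0.04.
\tag{11}
$$
The left side is the chi-squared divergence of the mixture from $P_0^{\otimes n}$, so their total variation distance is at most $0.1$. Under the mixture, a valid ball meets the support of the prior with probability at least $0.9$. Under $P_0$, it therefore meets this support and contains zero with probability at least $0.7$. Hence $\rho^\star\ge a/2$.

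*Part (b).* Work with $D\times D$ matrices, where $D=\lceil t^{q/(q+2)}\rceil$, and take $n\ge\max(D,6)$. Here $\sigma^2=2$. For a standard Gaussian matrix,
$$
D^{1/q-1/2}|\xi|\le\|\xi\|_{S_q}\le D^{1/q}\|\xi\|_{\rm op},\qquad\mathbb E\|\xi\|_{\rm op}^2\le4D+1.
$$
Consequently, $t\le D^{1+2/q}\le k\le5D^{1+2/q}$.

Let $\theta=a\,vw^\top/D$, where $v$ and $w$ are independent uniform sign vectors and $a^2=D/(4n)$. Then $\|\theta\|_{S_q}=|\theta|=a\le1$. Moreover, $n\langle\theta,\theta'\rangle=\zeta\zeta'/4$, where $\zeta$ and $\zeta'$ are independent normalized sums of $D$ signs. Their moment generating functions are bounded by that of a standard normal variable, so
$$
\mathbb Ee^{\zeta\zeta'/4}\le\mathbb Ee^{\zeta^2/32}\le(1-1/16)^{-1/2}<1.04.
$$
Thus (11) holds, and
$$
\frac{(\rho^\star)^2}{\sigma^2k/n}\ge\frac{D/16}{10D^{1+2/q}}=\frac{D^{-2/q}}{160}\ge\frac{t^{-2/(q+2)}}{320}.
$$

*Part (c).* The theorem of Maurey and Pisier (1976) states that a Banach space without finite cotype contains, for every $d$, a subspace with coordinates in which
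$$
|x|_\infty\le\|x\|\le2|x|_\infty,\qquad x\in\mathbb R^d.
$$
In these coordinates, $2\le\sigma^2\le8$ and $\sigma^2k\asymp\log d$ with absolute constants. In particular, $k\to\infty$ as $d\to\infty$.

Take $d\ge625$ and $n\ge\log d$. Let $\theta$ be $a$ times a uniformly chosen coordinate vector, with $a^2=(\log d)/(2n)$. The left side of (11) is $(\sqrt d-1)/d\le0.04$. Hence $n(\rho^\star)^2\ge(\log d)/8$, which is at least an absolute constant times $\sigma^2k$. ∎

### A.6 Proof of Proposition 7

Let $\theta$ be uniform on $\{-a,a\}^d$, with $a^2=\min\{\kappa_0/d,1/n\}$. Then $|\theta|\le1$ and $\kappa=|\theta|^2/2\le\kappa_0$.

Given the data, the signs of $\theta$ are independent. Let $p_j$ be the smaller of the two posterior probabilities for coordinate $j$. The $p_j$ are independent, with common mean $\Pr\{N(0,1)>a\sqrt n\}>0.15$. The number of coordinates in which the center of the ball has the wrong sign therefore stochastically dominates a $\operatorname{Binomial}(d,0.15)$ variable.

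By Chebyshev's inequality, this number is at least $0.1d$ with probability at least $1-51/d>0.8$. Each wrong sign contributes at least $a^2$ to the squared error. Since coverage is at least $0.9$, the squared radius is at least $0.1\,da^2$ with probability at least $0.7$ under the prior, and hence under some fixed $\theta$. ∎
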